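# Critical node/edge detection on trees and the rank of the connection costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Critical node/edge detection asks to delete nodes and/or edges of limited weight from a graph so that the pairs of nodes that remain connected have minimum total cost. On trees the problem is NP-hard for general 0/1 costs, but polynomial when the costs form a single square. We let the cost of a pair depend on the types of its two nodes through a fixed symmetric matrix $M$ of nonnegative integers, and ask which property of $M$ governs the exponent of the running time. If $M$ has rank $r$, trees with $n$ nodes can be handled in $O(n^{r+6})$ operations (with unit weights, when nodes and edges have separate weight limits). If $r\ge5$ and the Strong Exponential Time Hypothesis holds, no algorithm runs in time $O(n^{r-2-\varepsilon})$ for any $\varepsilon>0$. The lower bound holds for every such matrix, with unit weights for edge deletion and with two weight values for node deletion. Under the same hypothesis, the optimal exponent is therefore $\ell+O(1)$ for $\ell$ disjoint squares and $2^\ell+O(1)$ for a union of $\ell$ overlapping squares.

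**Keywords** Critical node detection · Critical edge detection · Pairwise connectivity · Matrix rank · Fine-grained complexity

**Mathematics Subject Classification** 90C27 · 90C35 · 90C39 · 68Q17

## 1 Introduction

In a critical node or edge detection problem, one looks for a few elements of a network whose loss fragments it as much as possible. Such problems arise in immunization, vulnerability assessment and the analysis of biological networks; see the survey by Lalou et al. (2018). We measure fragmentation by pairwise connectivity (Arulselvan et al. 2009), in the version where every pair of nodes that stays connected contributes a given cost.

On trees, the complexity depends on these costs. Di Summa et al. (2011) showed that node deletion is NP-hard with 0/1 costs and polynomial with unit costs. Addis et al. (2013) extended the polynomial case to graphs of bounded treewidth. Di Summa and Faruk (2023) allowed the deletion of both nodes and edges, and gave polynomial algorithms on trees for *square* costs. Here a set $I$ of important nodes is given, and a pair costs 1 if it is contained in $I$ and 0 otherwise.

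Lower bounds on the exponent of the running time are known for unit costs on general graphs, in terms of the number of deletions (Hermelin et al. 2016). Knop et al. (2025) study the same problem under many structural parameters of the graph. For the related multicut problem, the influence of the demand pattern on approximability was examined by Chekuri and Madan (2017).

A square describes one group of nodes that should be kept apart. In this paper we ask what it costs, computationally, to have several groups, which may overlap or interact. To our knowledge this question has not been considered before.

### 1.1 The problems that we consider

Let $G=(V,E)$ be a tree with $n$ nodes, with nonnegative weights $w$ on its nodes and edges and symmetric connection costs $c_{uv}\ge0$. For $S\subseteq V\cup E$, we write $w(S)$ for the weight of $S$, and $c(G-S)$ for the sum of $c_{uv}$ over the unordered pairs of distinct nodes that are connected after deleting $S$. The following terminology is that of Di Summa and Faruk (2023).

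**Problem 1** (CNEDP-1) Given a limit $W$, minimize $c(G-S)$ over the sets $S\subseteq V\cup E$ with $w(S)\le W$.

**Problem 2** (CNEDP-2) Given limits $W_V,W_E$, minimize $c(G-S)$ over the sets $S\subseteq V\cup E$ with $w(S\cap V)\le W_V$ and $w(S\cap E)\le W_E$.

Requiring $S\subseteq V$ in Problem 1 gives CNDP, and requiring $S\subseteq E$ gives CEDP. Both are special cases of CNEDP-1, since an element of weight $W+1$ cannot be deleted.

Fix a symmetric $t\times t$ matrix $M$ of nonnegative integers. An instance has *$M$-costs* if it comes with disjoint sets $I_1,\dots,I_t\subseteq V$ such that

$$
c_{uv}=\begin{cases}M_{ij}&\text{if } u\in I_i,\ v\in I_j,\ u\ne v,\\ 0&\text{if $u=v$, or if $u$ or $v$ lies in none of the sets.}\end{cases}
$$

Square costs correspond to $M=(1)$. Throughout the paper, $r$ is the rank of $M$ over the reals, and hidden constants may depend on $M$. For $X\subseteq V$ we put

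$$\chi(X)=(|X\cap I_1|,\dots,|X\cap I_t|)^{\mathsf T},$$

and we abbreviate $\chi(\{v\})$ to $\chi(v)$.

Our lower bound assumes the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001): for every $\delta>0$ there is $k$ such that satisfiability of $k$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

### 1.2 Our results

Under SETH, the rank of $M$ determines the optimal exponent up to an absolute additive constant.

We first solve CNDP, CEDP and CNEDP-1 on trees with $M$-costs and arbitrary weights in $O(n^{r+6})$ operations (Proposition 1). The same bound holds for CNEDP-2 with unit weights. Some restriction on the weights is needed there, as CNEDP-2 is NP-hard on paths with unit costs (Di Summa and Faruk 2023).

Our main result is that, for every $M$ of rank $r\ge5$ and every $\varepsilon>0$, SETH excludes running time $O(n^{r-2-\varepsilon})$ (Proposition 2). This holds for CEDP and CNEDP-2 with unit weights, and for CNDP and CNEDP-1 with weights in $\{1,W+1\}$.

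For costs given by a union of $\ell$ squares, the exponent is then $\ell+O(1)$ if the squares are disjoint and $2^\ell+O(1)$ if they may overlap. If a pair instead pays once for every square that contains it, the exponent is again $\ell+O(1)$ (Corollary 1).

The lower bound regards the cost of a component as a quadratic form. Its positive directions encode a subset-sum problem, and its negative directions force many separate cuts to agree on one integer vector. Either mechanism alone accounts only for the eigenvalues of one sign, which for overlapping squares are about half of the rank. The main task is to make the two difficulties multiply, in a tree whose size is nearly linear in the range of a single coordinate.

Several ingredients come from earlier work.

- The algorithm uses the left-to-right scan of Johnson and Niemi (1983).
- Cutting a path between two heavy nodes in order to select a number is a device of Hanaka et al. (2024) and Knop et al. (2025).
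- Our use of the positive directions follows the Subset Sum lower bound of Abboud et al. (2022), with a sum-of-squares test in the spirit of Behrend (1946).
- Encoding truth assignments by residues goes back to Stockmeyer and Meyer (1973).
- Hardness of nonconvex quadratic optimization in terms of the dimension appears in Knauer et al. (2015) and Ari and Hildebrand (2026). Those results concern polyhedra and do not determine the leading constant of the exponent.

## 2 Solving the problems on a tree with $M$-costs

It suffices to treat CNEDP-1 with arbitrary weights and CNEDP-2 with unit weights. We only consider solutions in which no deleted edge is incident with a deleted node, which is no loss of generality.

The *record* of a solution $S$ is (cost, $w(S)$) for CNEDP-1, and (cost, $|S\cap V|$, $|S\cap E|$) for CNEDP-2. We write $\mathrm{rec}(z)$ for the increase in the record due to the weight of a deleted node or edge $z$. We write $[j]$ for the record with cost $j$ and all other entries zero. Sums of sets of records are Minkowski sums.

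After every operation we prune. For CNEDP-1 we keep the smallest weight for each cost, and for CNEDP-2 we keep the smallest cost for each pair $(|S\cap V|,|S\cap E|)$. Since records are only ever added, pruning does not affect the optimum. A pruned set has $O(n^2)$ elements, so a sum or a union takes $O(n^4)$ operations.

Root $G$ and number its nodes $1,\dots,n$ in depth-first preorder. The subtree $G_v$ rooted at $v$ then consists of the nodes $v,\dots,\bar v-1$, where $\bar v=v+|V(G_v)|$. Let $e_v$ be the edge joining $v$ to its parent. We compute the following sets:

- $f_a^-$ and $f_a^+$, the records of the solutions on $G_a$ that respectively delete and keep $a$;
- $h_v=f_v^-\cup(\mathrm{rec}(e_v)+f_v^+)$ for $v\neq1$, the records of the ways of treating $G_v$ and $e_v$ so that $v$ is not connected to its surviving parent;
- auxiliary sets $g_a(v,y)$, for $a<v\le\bar a$ and $y\in\{M\chi(X):X\subseteq\{1,\dots,v-1\}\}$.

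The nodes $a$ are processed in decreasing order, and for each $a$ so are the indices $v$. The formulas are

$$f_a^-=\mathrm{rec}(a)+\sum_{v\text{ child of }a}(f_v^-\cup f_v^+),\qquad f_a^+=g_a(a+1,M\chi(a)),\tag{1}$$

together with $g_a(\bar a,y)=\{[0]\}$ and, for $v<\bar a$,

$$g_a(v,y)=\Big([\chi(v)^{\mathsf T}y]+g_a\big(v+1,\,y+M\chi(v)\big)\Big)\ \cup\ \Big(h_v+g_a(\bar v,y)\Big).\tag{2}$$

An optimal value is read from the feasible records in $f_1^-\cup f_1^+$, and a solution is recovered by backtracking.

The first formula in (1) holds because deleting $a$ makes the subtrees of its children independent.

To justify the second, unroll (2) starting from $g_a(a+1,M\chi(a))$. This builds the component $X$ of $a$ by scanning $G_a$ in preorder while maintaining $y=M\chi(X)$. At a node $v$ there are two options. The first adds $v$ to $X$ and pays $\sum_{u\in X}c_{uv}=\chi(v)^{\mathsf T}y$. The second separates $v$ from its parent, pays a record in $h_v$, and skips the rest of $G_v$.

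A node is reached only when its parent is in $X$. Hence the sequences of options correspond exactly to the subtrees $X$ of $G_a$ that contain $a$. Each sequence pays the cost of $X$, plus a record in $h_v$ for every $v\notin X$ whose parent is in $X$. These are precisely the records in $f_a^+$.

**Proposition 1** *Let $M$ be fixed, of rank $r$. On trees with $M$-costs,* CNDP, CEDP *and* CNEDP-1 *with arbitrary nonnegative weights, as well as* CNEDP-2 *with unit weights, can be solved in $O(n^{r+6})$ arithmetic operations.*

*Proof* Correctness was shown above. A vector $M\chi(X)$ is determined by its entries in $r$ linearly independent rows of $M$, and each entry is a nonnegative integer of size $O(n)$. So $y$ takes $O(n^r)$ values. There are $O(n^2)$ pairs $(a,v)$, and each evaluation of (2) takes $O(n^4)$ operations. □

## 3 Hardness results

From now on $r\ge5$. We write $\langle \mathbf x,\mathbf y\rangle=\mathbf x^{\mathsf T}M\mathbf y$ and $Q(\mathbf x)=\langle \mathbf x,\mathbf x\rangle$. Orthogonality of $t$-dimensional vectors refers to this form, and inequalities between vectors are componentwise. The all-ones vector $\mathbf 1$ satisfies $Q(\mathbf 1)>0$. For $S\subseteq E$ we have

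$$2c(G-S)=\sum_{X\text{ component of }G-S}Q(\chi(X))-\sum_{i=1}^tM_{ii}|I_i|,\tag{3}$$

and the last sum does not depend on $S$.

### 3.1 An auxiliary problem

The vectors $\chi(X)$ are nonnegative, whereas we want to use all directions of $Q$. The following problem allows entries of both signs.

**Problem 3** (List Selection) We are given a rooted tree $T$ and, for every edge $e$ of $T$, a nonempty nondecreasing list of vectors in $\mathbb Z^t$. Choose a vector $\pi_e$ from each list so as to minimize $\sum_{v\in V(T)}Q(\delta_v)$, where

$$\delta_v=\sum_{v'\text{ child of }v}\pi_{e_{v'}}-\pi_{e_v}.$$

The last term is omitted when $v$ is the root.

**Lemma 1** *Consider an instance of* List Selection *with $f\ge1$ edges, in which the lengths of the lists and the absolute values of their entries are at most an integer $Z$. One can construct an integer $\kappa$ and an instance of* CEDP *on a tree with $M$-costs, unit weights and $n=O(f^3Z)$ nodes, such that twice its optimal value equals $\kappa$ plus the optimal value of the given instance. The construction takes time $O(n^2)$, up to logarithmic factors.*

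*Proof* To *load* a node with a vector $\mathbf x\in\mathbb Z^t_{\ge0}$ means to attach to it $x_i$ new leaves belonging to $I_i$, for every $i$. All other nodes will lie in none of the sets $I_i$. Put $A=10f(f+1)Z$.

Replace an edge of $T$ whose list is $\pi^1\le\dots\le\pi^j$ by a path with $j$ edges, numbered from the parent to the child. Load the node between its $i$th and $(i+1)$st edges with $\pi^{i+1}-\pi^i$.

Load each node $v$ of $T$ with $A\mathbf 1$, plus the first vectors of the lists of its child edges, minus the last vector of the list of its parent edge. This load is at least $(A-fZ)\mathbf 1$. The resulting tree has $O(f^3Z)$ nodes. Set $W=f$.

Call a solution *regular* if it deletes exactly one edge from each of the $f$ paths. We identify deleting the $i$th edge with choosing $\pi^i$. The loads telescope, so the component $X$ containing $v\in V(T)$ has $\chi(X)=A\mathbf 1+\delta_v$. Since $\sum_v\delta_v=0$, a regular solution satisfies

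$$\sum_XQ(\chi(X))=(f+1)A^2Q(\mathbf 1)+\sum_vQ(\delta_v).\tag{4}$$

As $M$ is nonnegative, $Q$ is monotone on nonnegative vectors. Hence the value (4) is at most $(f+1)(A+fZ)^2Q(\mathbf 1)$.

A feasible solution that is not regular misses one of the paths, so two nodes of $T$ share a component. Moreover, every node of $T$ keeps at least $A-fZ-f\ge A-2fZ$ of its leaves in each $I_i$. A component with $j$ nodes of $T$ therefore contributes at least $j^2(A-2fZ)^2Q(\mathbf 1)$, and the total is at least $(f+3)(A-2fZ)^2Q(\mathbf 1)$. Now

$$\Big(\frac{A+fZ}{A-2fZ}\Big)^2=\Big(1+\frac{3}{10f+8}\Big)^2<1+\frac7{10f+8}<\frac{f+3}{f+1}.$$

Thus every optimal solution is regular, and the claim follows from (3) and (4). □

We also need suitable coordinates. We use Meyer's theorem: a nondegenerate indefinite rational quadratic form in at least five variables vanishes at some nonzero rational vector (Serre 1973, Chap. IV, Sect. 3.2).

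**Lemma 2** *There are integers $p,q\ge0$ with $p+q=r-2$ and pairwise orthogonal integer vectors $\mathbf u,\mathbf a_1,\dots,\mathbf a_p,\mathbf b_0,\mathbf b_1,\dots,\mathbf b_q$ such that, with $\beta=Q(\mathbf u)$:*

1. *$\mathbf u$ is a positive multiple of $\mathbf 1$;*
2. *each $Q(\mathbf a_i)$ is a positive multiple of $2\beta$;*
3. *$Q(\mathbf b_i)=-2\beta\beta_i$ for $1\le i\le q$, where the $\beta_i$ are positive integers;*
4. *$Q(\mathbf b_0)=-\beta$ if $q\ge1$, and $\mathbf b_0=0$ if $q=0$.*

*Proof* Work in $\mathbb Q^t/\ker M$, where $Q$ is nondegenerate of dimension $r$. If $Q$ is positive definite, extend $\mathbf 1$ to an orthogonal basis and discard one of the new vectors.

Otherwise $Q$ is indefinite, and there is $\mathbf v\ne0$ with $Q(\mathbf v)=0$. We find $\mathbf b_0$ orthogonal to $\mathbf 1$ with $Q(\mathbf b_0)=-Q(\mathbf 1)$.

- If $\langle\mathbf v,\mathbf 1\rangle\neq0$, scale $\mathbf v$ so that $\langle\mathbf v,\mathbf 1\rangle=Q(\mathbf 1)$, and take $\mathbf b_0=\mathbf v-\mathbf 1$.
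- If $\langle\mathbf v,\mathbf 1\rangle=0$, choose $\mathbf y$ orthogonal to $\mathbf 1$ with $\langle\mathbf v,\mathbf y\rangle\ne0$. Then $Q(\mathbf y+\xi\mathbf v)$ is a nonconstant affine function of $\xi$, so it takes the required value.

Extend $\mathbf 1,\mathbf b_0$ to an orthogonal basis.

In both cases, name the remaining $r-2$ vectors $\mathbf a_i$ or $\mathbf b_i$ according to the sign of $Q$, and set $\mathbf b_0=0$ if $q=0$. Choose rational representatives and clear denominators, using the same positive factor for $\mathbf 1$ and $\mathbf b_0$. Finally, multiply $\mathbf a_1,\dots,\mathbf a_p,\mathbf b_1,\dots,\mathbf b_q$ by $2\beta$. □

### 3.2 Encoding a formula

Fix $k$, and let $F$ be a $k$-CNF formula with $N$ variables and $m\ge1$ distinct nonempty clauses, so that $m=N^{O(1)}$. By adding $O(\sqrt N)$ unused variables, we may assume that $N=(r-2)h^2$ for an integer $h$. Put

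$$R=2^h,\qquad B=2^{h^2}=2^{N/(r-2)}.$$

Asymptotic notation refers to $N\to\infty$ with $k$ and $M$ fixed. A quantity is *small* if it is at most $B^{o(1)}$. For example, $R^k$ and $m^h$ are small.

A *selector* $j$ consists of:

- a finite nonempty set of integers, called *modes*;
- a nonnegative integer vector $\mathbf d_j$, its *direction*, which lies in the span of $\mathbf u,\mathbf b_0,\dots,\mathbf b_q$ and satisfies $Q(\mathbf d_j)>0$;
- for every mode $\alpha$, an *offset* $\mathbf x_{j\alpha}$, which is an integer combination of $\mathbf a_1,\dots,\mathbf a_p$, and a finite nonempty *domain* $D_{j\alpha}\subseteq\mathbb Z$.

A *choice* assigns to every selector $j$ a mode $\alpha_j$ and a number $s_j\in D_{j\alpha_j}$. For an integer $\Delta$, its value is

$$\Phi_\Delta=Q\Big(\sum_j(\alpha_j\Delta\mathbf u+\mathbf x_{j\alpha_j}+s_j\mathbf d_j)\Big)+\sum_jQ(s_j\mathbf d_j).\tag{5}$$

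**Lemma 3** *In time $B^{1+o(1)}$ one can construct a small number $J$ of selectors with the following properties.*

1. *The modes and the entries of the directions are small in absolute value. The entries of the offsets and the elements of the domains are at most $B^{1+o(1)}$ in absolute value.*
2. *For every $\Delta$, all choices have $\Phi_\Delta\ge0$, and some choice has $\Phi_\Delta=0$ if and only if $F$ is satisfiable.*

*Proof* Split the variables into $(r-2)h$ blocks of size $h$. An assignment to a block is a *value* in $\{0,\dots,R-1\}$. Give $h$ blocks to each of the vectors $\mathbf a_1,\dots,\mathbf a_p,\mathbf b_1,\dots,\mathbf b_q$. A block $g$ is *positive* if it is given to some $\mathbf a_i$ and *negative* otherwise. In both cases $i(g)$ denotes the index of its vector.

Every selector will also have a *sign* $\sigma_j\in\{1,-1\}$ and a *slope* $\lambda_j\in\mathbb Z^q$, from which its direction is computed. Unless stated otherwise, the sign is 1, the slope and the offsets are zero, and the domains consist of all integers of absolute value at most

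$$H=(q+1)(2R)^{k+h}.$$

*Clause selectors.* Each clause $C$ has a selector whose modes are the assignments to the blocks meeting $C$ that satisfy $C$. We regard these modes as integers in $[0,R^k)$, and write $\alpha(g)$ for the value that $\alpha$ gives to $g$.

Assign distinct primes $P_g\in[R,2R]$ to the negative blocks. They exist for large $h$ by the prime number theorem. By the Chinese remainder theorem, we can choose the slope $\lambda_C$ with entries in $[0,(2R)^k)$ so that, for every negative block $g$ meeting $C$, it is congruent to the $i(g)$th unit vector modulo $P_g$. Then

$$\lambda_C\cdot z\equiv z_{i(g)}\pmod{P_g}\qquad\text{for all }z\in\mathbb Z^q.\tag{6}$$

The domain of mode $\alpha$ consists of the integers $s$ with $|s|\le H$ such that $s\equiv\alpha(g)\pmod{P_g}$ for every negative block $g$ meeting $C$. It is nonempty.

Number the blocks of each $\mathbf a_i$ from $0$ to $h-1$, and let $\tau(g)$ be the number of $g$. Put $U=mR$. For a positive block $g$ and a value $\xi$, define

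$$\mathbf x(g,\xi)=\xi U^{\tau(g)}\mathbf a_{i(g)}+\xi^2U^h\mathbf a_1.$$

The offset of mode $\alpha$ is the sum of $\mathbf x(g,\alpha(g))$ over the positive blocks meeting $C$.

*Block selectors.* Each positive block $g$ has a selector with modes $0,\dots,R-1$. The offset of mode $\xi$ is $-m_g\mathbf x(g,\xi)$, where $m_g$ is the number of clauses meeting $g$.

All selectors introduced later have zero offsets. We claim that the chosen offsets sum to zero if and only if $\alpha_C(g)=\xi_g$ whenever a clause $C$ meets a positive block $g$. Here $\alpha_C$ and $\xi_g$ are the chosen modes. The sum of the offsets is $\sum_gX_gU^{\tau(g)}\mathbf a_{i(g)}+XU^h\mathbf a_1$, where $g$ ranges over the positive blocks and

$$X_g=\sum_{C\text{ meeting }g}(\alpha_C(g)-\xi_g),\qquad X=\sum_g\sum_{C\text{ meeting }g}(\alpha_C(g)^2-\xi_g^2).$$

Since $|X_g|<U$, reducing modulo successive powers of $U$ shows that this sum vanishes only if all $X_g$ and $X$ vanish. In that case

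$$\sum_g\sum_{C\text{ meeting }g}(\alpha_C(g)-\xi_g)^2=X-2\sum_g\xi_gX_g=0.$$

The converse is immediate, so the claim holds.

*Free selectors.* A *free* selector has the single mode 0. The *bundle* of a vector $\lambda\in\mathbb Z^q$ consists of $2^{q+1}$ selectors, whose pairs (sign, slope) are obtained from $(1,\lambda)$ by changing the signs of entries in all possible ways, with repetitions if some entries are zero. Complete every clause selector to the bundle of $\lambda_C$ by adding free selectors.

Let $\gamma=\gamma_0m(2R)^k$, where the constant $\gamma_0$ is a sufficiently large multiple of $2^{q+2}\beta_1\cdots\beta_q$. For each $i\in\{1,\dots,q\}$, the current value of $\sum_j\lambda_{ji}^2$ is a multiple of $2^{q+1}$. It is less than $\gamma^2/(2\beta_i)$, which is also a multiple of $2^{q+1}$. A bundle of the $i$th unit vector adds $2^{q+1}$ to this sum and leaves the sums for the other indices unchanged. We add such bundles, made of free selectors, until

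$$\sum_j\lambda_{ji}^2=\frac{\gamma^2}{2\beta_i}\qquad(1\le i\le q).\tag{7}$$

In particular, every unit vector is the slope of some selector.

*The balancing selector.* If $J_0$ selectors have been defined so far, add a last one with modes $-J_0R^k,\dots,0$.

*Directions.* Put $\nu_j=\sum_i\beta_i\lambda_{ji}^2$ and

$$\mathbf d_j=(\gamma^2+\nu_j)\mathbf u+\sigma_j\nu_j\mathbf b_0+\gamma\sum_{i=1}^q\lambda_{ji}\mathbf b_i.$$

We have $|\lambda_{ji}|<(2R)^k$. So, for $\gamma_0$ large enough, $\mathbf d_j\ge0$ and $q\max_j\nu_j<\gamma^2$. By Lemma 2,

$$Q(\mathbf d_j)=\beta(\gamma^2+\nu_j)^2-\beta\nu_j^2-2\beta\gamma^2\nu_j=\beta\gamma^4.$$

This also holds when $q=0$, since then $\nu_j=0$.

The number of selectors is $O(m+h+\gamma^2)$, which is small. Property 1 and the time bound follow, since $H$ and $U^h=m^hB$ are both $B^{1+o(1)}$.

*The value of a choice.* Consider the vectors $s=(s_j)_j$, $\phi_0=(\sigma_j\nu_j)_j$ and $\phi_i=(\lambda_{ji})_j$, $1\le i\le q$, in Euclidean space $\mathbb R^J$. Expanding (5) in the orthogonal vectors of Lemma 2 gives

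$$\Phi_\Delta=\beta\Big(\Delta\sum_j\alpha_j+\sum_js_j(\gamma^2+\nu_j)\Big)^2+Q\Big(\sum_j\mathbf x_{j\alpha_j}\Big)+\beta\Psi(s),\tag{8}$$

where

$$\Psi(s)=\gamma^4\|s\|^2-(\phi_0\cdot s)^2-2\gamma^2\sum_{i=1}^q\beta_i(\phi_i\cdot s)^2.$$

The sign changes within each bundle make $\phi_0,\dots,\phi_q$ pairwise orthogonal in $\mathbb R^J$. By (7), $2\gamma^2\beta_i=\gamma^4/\|\phi_i\|^2$. Hence, if $s'$ is the component of $s$ orthogonal to $\phi_1,\dots,\phi_q$,

$$\Psi(s)=\gamma^4\|s'\|^2-(\phi_0\cdot s')^2.$$

Again by (7),

$$\|\phi_0\|^2\le\max_j\nu_j\cdot\sum_j\nu_j=\max_j\nu_j\cdot\frac{q\gamma^2}2<\gamma^4.$$

Therefore $\Psi(s)\ge0$, with equality if and only if $s'=0$. This means that there is $z\in\mathbb R^q$ with $s_j=\lambda_j\cdot z$ for all $j$. Since $Q$ is positive definite on the span of the $\mathbf a_i$, all three terms of (8) are nonnegative.

Suppose that $\Phi_\Delta=0$. Then the offsets sum to zero, so the modes of the clause selectors agree on every positive block. Also, $s_j=\lambda_j\cdot z$ for some $z$, which is integral because the unit vectors occur as slopes. If $C$ meets a negative block $g$, then (6) and the definition of the domains give $\alpha_C(g)\equiv z_{i(g)}\pmod{P_g}$. As $0\le\alpha_C(g)<P_g$, the modes agree on $g$ as well. Together they define an assignment that satisfies $F$.

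Conversely, take a satisfying assignment, and let it determine the modes of the clause and block selectors. Choose $z$ with integer entries in $[0,(2R)^h)$ such that $z_{i(g)}$ is congruent modulo $P_g$ to the value of $g$, for every negative block $g$. The numbers $s_j=\lambda_j\cdot z$ belong to the required domains, and the last two terms of (8) vanish.

Within a bundle, $\nu_j$ is constant and the slopes sum to zero. All other selectors have slope zero, so $\sum_js_j(\gamma^2+\nu_j)=0$. Finally, choose the mode of the balancing selector so that $\sum_j\alpha_j=0$. Then $\Phi_\Delta=0$. □

### 3.3 From selectors to lists

The term $\alpha\Delta\mathbf u$ in (5) will allow us to arrange all options of a selector in one nondecreasing list. However, this term and the offset also affect the cost on the far side of the cut. We cancel that effect with a path of further lists.

**Lemma 4** *From the selectors of Lemma 3 one can construct, in time $B^{1+o(1)}$, integers $\Delta,\Gamma$ and an instance of* List Selection *with optimal value $J\Gamma+\min\Phi_\Delta$. Its tree has a small number of edges. The lengths of its lists and the absolute values of their entries are at most $B^{1+o(1)}$.*

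*Proof* Let $K\ge1$ be a small integer bounding the absolute values of the modes. Let $Y=B^{1+o(1)}$ be a positive integer with $\|\mathbf x_{j\alpha}\|_\infty+\|s\mathbf d_j\|_\infty\le Y$ for all $j$, $\alpha$ and $s\in D_{j\alpha}$. Since $M$ is nonnegative and $\mathbf u\ge\mathbf 1$,

$$\|\mathbf y\|_\infty\le Y\quad\Longrightarrow\quad|\langle\mathbf u,\mathbf y\rangle|\le\beta Y\ \text{ and }\ |Q(\mathbf y)|\le\beta Y^2.\tag{9}$$

Set

$$L=100K^2,\qquad\Delta=2LY,\qquad\Gamma=\beta\Delta^2/50,\qquad\theta=3\lceil\log_2\Delta\rceil.$$

The tree $T$ consists of a root and, for every selector, a path with $2\theta+L+1$ edges starting at the root. We describe one such path and drop the index $j$.

For each mode $\alpha$, let

$$\Theta_\alpha=\frac1{2\beta}\Big(\Gamma-Q(\mathbf x_\alpha)-\frac{\beta\alpha^2\Delta^2}{L}\Big).$$

Each of the three terms in parentheses is a multiple of $2\beta$. The last two lie in $[0,\beta\Delta^2/100]$, by (9) and the choice of $L$. So $\Theta_\alpha$ is an integer in $[0,\Delta^2/100]$. Its expansion in base 4 gives a representation

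$$\Theta_\alpha=\sum_{i=1}^\theta\eta_{\alpha i}^2,$$

where each $\eta_{\alpha i}$ is zero or a power of two, and $\eta_{\alpha i}\le\Delta/10$.

Number the edges of the path $0,\dots,2\theta+L$, starting from the root. Their lists are as follows.

- Edge 0 has the vectors $\alpha\Delta\mathbf u+\mathbf x_\alpha+s\mathbf d$, for all modes $\alpha$ and all $s\in D_\alpha$, in lexicographic order of $(\alpha,s)$.
- Edge $i$, for $1\le i\le2\theta+1$, has one vector for each mode $\alpha$, in increasing order of $\alpha$. This vector is $\alpha\Delta\mathbf u$ if $i$ is odd, and $(\alpha\Delta+\eta_{\alpha,i/2})\mathbf u$ if $i$ is even.
- Each of the last $L-1$ edges has the vectors $\xi\mathbf u$, for $\xi=-K\Delta,\dots,K\Delta$.

The lists are nondecreasing because $\mathbf d\ge0$, $\Delta\ge2Y$ and $0\le\eta_{\alpha i}<\Delta$. They satisfy the stated size bounds.

Let $\pi_i$ be the vector chosen on edge $i$, and put $\pi_{2\theta+L+1}=0$. The nodes of the path other than the root contribute

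$$\sum_{i=0}^{2\theta+L}Q(\pi_{i+1}-\pi_i)\tag{10}$$

to the objective. Suppose that $\pi_0$ corresponds to $(\alpha,s)$. We claim that the minimum of (10) over the other choices on the path is $\Gamma+Q(s\mathbf d)$.

Assume first that edges $0,\dots,2\theta+1$ all use mode $\alpha$. The term $i=0$ equals $Q(\mathbf x_\alpha)+Q(s\mathbf d)$, by orthogonality. The next $2\theta$ terms sum to $2\beta\Theta_\alpha$. The last $L$ differences are multiples of $\mathbf u$ with sum $-\alpha\Delta\mathbf u$. By the Cauchy–Schwarz inequality they contribute at least $\beta\alpha^2\Delta^2/L$, and equality can be attained because $L$ divides $\Delta$. The minimum in this case is thus $\Gamma+Q(s\mathbf d)$.

Assume now that edges $i$ and $i+1$ use different modes, for some $0\le i\le2\theta$.

- If $i=0$, then $\pi_1-\pi_0=\xi\mathbf u-\mathbf y$ with $|\xi|\ge\Delta\ge200Y$ and $\|\mathbf y\|_\infty\le Y$. By (9), this term is at least $\beta(\xi^2-2|\xi|Y-Y^2)\ge\beta\Delta^2/2$.
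- If $i\ge1$, the term is at least $\beta(9\Delta/10)^2\ge\beta\Delta^2/2$.

All terms of (10) are nonnegative, and

$$\Gamma+Q(s\mathbf d)\le\beta\Delta^2/50+\beta Y^2<\beta\Delta^2/2.$$

A change of mode is therefore never profitable, which proves the claim.

The root of $T$ contributes exactly the first term of (5). Summing over the $J$ paths gives the optimal value $J\Gamma+\min\Phi_\Delta$. □

We can now prove the main result.

**Proposition 2** *Let $M$ be any fixed symmetric matrix of nonnegative integers with rank $r\ge5$, and let $\varepsilon>0$. Unless SETH fails, none of the following problems can be solved in time $O(n^{r-2-\varepsilon})$ on trees with $M$-costs:*

1. CEDP *and* CNEDP-2 *with unit weights;*
2. CNDP *and* CNEDP-1 *with weights in $\{1,W+1\}$.*

*Proof* We may assume $\varepsilon\le1$, so that $r-2-\varepsilon\ge2$. Given a $k$-CNF formula $F$, apply Lemmas 3, 4 and 1, in this order. In time $B^{2+o(1)}$ we obtain an instance of CEDP with unit weights and at most $B^{1+o(1)}$ nodes. Twice its optimal value equals $\kappa+J\Gamma$ if and only if $F$ is satisfiable.

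An algorithm for CEDP with running time $O(n^{r-2-\varepsilon})$ would then decide $F$ in time

$$B^{r-2-\varepsilon+o(1)}=2^{(1-\varepsilon/(r-2)+o(1))N}.$$

As $\varepsilon/(r-2)$ does not depend on $k$, this contradicts SETH.

For CNEDP-2, use the same tree with $W_V=0$ and $W_E=W$. For CNEDP-1, give every node weight $W+1$. For CNDP, also subdivide every edge by a node of weight 1 that lies in none of the sets $I_i$, as in Di Summa and Faruk (2023, Lemma 1). These transformations preserve the optimal value and at most double the number of nodes. □

## 4 Several squares

Let $\ell$ be fixed, and suppose that sets $V_1,\dots,V_\ell\subseteq V$ are given with the tree. We compare three natural ways of combining their squares:

- *disjoint squares*: the sets are pairwise disjoint, and $c_{uv}=1$ exactly when $u\neq v$ lie in the same set;
- *sum of squares*: the sets are arbitrary, and for $u\ne v$ the cost $c_{uv}$ is the number of sets containing both nodes;
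- *union of squares*: the sets are arbitrary, and $c_{uv}=1$ exactly when $u\ne v$ and some set contains both nodes.

All remaining costs are zero.

**Corollary 1** *Consider, on trees,* CNDP, CEDP *or* CNEDP-1 *with arbitrary nonnegative weights, or* CNEDP-2 *with unit weights. Let $\varepsilon>0$.*

1. *For $\ell$ disjoint squares or a sum of $\ell$ squares, $O(n^{\ell+6})$ operations suffice. If $\ell\ge5$, SETH excludes time $O(n^{\ell-2-\varepsilon})$.*
2. *For a union of $\ell$ squares, $O(n^{2^\ell+5})$ operations suffice. If $\ell\ge3$, SETH excludes time $O(n^{2^\ell-3-\varepsilon})$.*

*Proof* Disjoint squares are the $M$-costs for the identity matrix of order $\ell$.

In the other two cases, classify a node $v$ by the set $\{i:v\in V_i\}$. The costs are then exactly the $M$-costs for a matrix indexed by the nonempty subsets $X,X'$ of $\{1,\dots,\ell\}$.

For a sum of squares, $M_{XX'}=|X\cap X'|$. This is the Gram matrix of the incidence vectors of the subsets, so it has rank $\ell$.

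For a union of squares, inclusion–exclusion gives

$$M_{XX'}=\sum_{\emptyset\ne X''\subseteq X\cap X'}(-1)^{|X''|+1}.$$

Thus $M=PDP^{\mathsf T}$, where $P$ is the containment matrix of the nonempty subsets and $D$ is diagonal with entries $\pm1$. When the subsets are ordered by size, $P$ is triangular with unit diagonal. Hence $M$ has rank $2^\ell-1$.

Propositions 1 and 2 now give all the bounds. □

The last factorization also shows that the matrix of a union has $2^{\ell-1}$ positive and $2^{\ell-1}-1$ negative eigenvalues. Both parts of the encoding in Sect. 3.2 are therefore needed to obtain the exponent $2^\ell+O(1)$.

## 5 Concluding remarks

Two questions remain open.

Under SETH, the optimal exponent for a matrix of rank $r\ge5$ lies between $r-2$ and $r+6$. We do not know its exact value, nor whether it depends on $M$ only through $r$.

Our lower bound for CNDP uses nodes that cannot be deleted, and it does not cover CNDP with unit weights. In that case, deleting the root of the tree of Lemma 4 would separate all the paths at once. It would be interesting to know whether the rank still determines the exponent for this version.
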